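\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[labelfont=bf]{caption}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}

\title{On the Limit Computability of AIXI: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
How long must a universal agent deliberate in order to act almost optimally?
Leike and Hutter showed that AIXI,
with an infinite horizon and the recursive value function,
has a limit-computable $\varepsilon$-optimal policy
and an optimal policy in $\Delta^0_3$.
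We give a short, self-contained proof of both statements.
We run value iteration from below
and let the agent use more iterations as it gets older.
Moving to a later iterate never lowers the guaranteed value,
so approximation errors do not accumulate.
The proof covers all lower semicomputable environments and discount functions,
and it bounds the relative error as well as the absolute one.
\end{abstract}


\section{Introduction}
\label{sec:introduction}

An agent that cannot be computed may still be within reach of a program
that is allowed to change its mind.
Such a program prints a sequence of guesses for the agent's next action,
and all but finitely many of them must be right.
Agents with this property are called \emph{limit computable}.
The question is of particular interest for AIXI~\cite{Hut05},
the reinforcement learning agent that maximizes discounted rewards
in a mixture of all lower semicomputable environments.

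The main result of Leike and Hutter~\cite[Cor.~22]{LH15} is that,
under the recursive value function,
every lower semicomputable environment has
a limit-computable $\varepsilon$-optimal policy
and an optimal policy in $\Delta^0_3$.
Their proof goes through the computability of real numbers.
It writes the optimal value as a limit of expectimax expressions
and then as a quotient of lower semicomputable functions.
A lemma on arithmetical operations classifies this quotient,
and two general theorems convert values into policies,
one of them by rounding to a grid.
The existence of optimal policies is imported from \cite{LH14}.
Completing this argument takes one more step,
because an agent that loses little with each action
can lose much in total (Section~\ref{sec:one-step}).
The journal version~\cite{LH18} also relies on
the limit computability of the value function.

Our proof consists of one recursion and one lemma.
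The recursion is value iteration with rational lower bounds,
and its $k$th iterate recommends an action at every history.
A \emph{schedule} tells the agent which iterate to obey at which time.
The lemma says that if the schedule never decreases,
then the agent collects at least what its current iterate promises.
So it is enough to use, at each time,
the first iterate whose promises so far are nearly the best possible.
Its index is the limit of a bounded, nondecreasing, computable
sequence of integers.
The same lemma, with the schedule set to infinity, gives the optimal policy.
Table~\ref{tab:schedules} lists the outcomes.

The tools come from dynamic programming.
Value iteration with converging parameters was studied by
Federgruen and Schweitzer~\cite{FS81},
and policies that obey later iterates at later times
occur in adaptive control~\cite{HM85}.
Our lemma rests on the classical comparison principle
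for Bellman operators~\cite[Sec.~6.2]{Put94}.
The closest use of it that we know is by
Sidford, Wang, Wu, and Ye~\cite[Sec.~4.6]{SWWY18},
who maintain underestimates in finite MDPs
to pass from values to policies without loss.
For semicomputable environments,
Cohen et al.~\cite{CHBR24} use unnormalized values
in their finite-horizon anytime optimizers,
and Wyeth and Hutter~\cite[Thm.~16]{WH25} show that
such values are lower semicomputable for a wide class of utilities.
What we add is the choice of schedule,
which settles limit computability and infinite-horizon
$\varepsilon$-optimality together.

\begin{table}[t]
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
Schedule & Guarantee at every history & Complexity \\
\hline
constant $k < \infty$ & the value found by $k$ iterations & $\Delta^0_1$ \\
limit of \eqref{eq:schedule} & $1-\delta$ times the optimal value & $\Delta^0_2$ \\
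constant $\infty$ & the optimal value & $\Delta^0_3$
\end{tabular}
\end{center}
\caption{
Three policies read off from the same value iteration
in Section~\ref{sec:complexity}.
Every guarantee is an instance of Lemma~\ref{lem:schedules}.
}
\label{tab:schedules}
\end{table}


\section{Preliminaries}
\label{sec:preliminaries}

\subsection{The Arithmetical Hierarchy}

A relation is $\Sigma^0_n$ (respectively $\Pi^0_n$) iff
it is obtained from a computable relation
by $n$ alternating quantifiers over the natural numbers,
the outermost being $\exists$ (respectively $\forall$).
It is $\Delta^0_n$ iff it is both~\cite[Sec.~1.4]{Nie09}.
Boolean combinations of $\Pi^0_2$ relations are $\Delta^0_3$.
We classify a function with values in a finite set by its graph.

Such a function $f$ is \emph{limit computable} iff
there is a computable $\phi$ such that, for each $x$,
we have $\phi(x,k) = f(x)$ for all large $k$.
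Then $f$ is $\Delta^0_2$,
since $f(x) = y$ is equivalent both to
$\exists j\, \forall k \geq j.\ \phi(x,k) = y$ and to
$\forall j\, \exists k \geq j.\ \phi(x,k) = y$.

A nonnegative real-valued function $f$ is \emph{lower semicomputable} iff
there are nonnegative rationals $f_k(x)$, computable from $k$ and $x$,
with $f_k(x) \nearrow f(x)$ as $k \to \infty$.
Products of such functions are again lower semicomputable.

\subsection{General Reinforcement Learning}

In each cycle the agent takes an \emph{action} $a \in \A$
and is shown a \emph{percept} $e \in \E$,
which carries a \emph{reward} $r(e)$.
A \emph{history} is a string $h \in (\A \times \E)^*$,
and $|h|$ is its number of cycles.
A \emph{policy} $\pi$ assigns an action to every history.
An \emph{environment} is a lower semicomputable function $\nu$
from histories to $[0,1]$ such that
\begin{equation}\label{eq:semimeasure}
\sum_{e \in \E} \nu(hae) \leq \nu(h)
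\qquad\text{for all $h$ and $a$.}
\end{equation}
These are the lower semicomputable chronological conditional semimeasures
of \cite{LH15},
where $\nu(a_1 e_1 \ldots a_t e_t)$ is written
$\nu(e_{1:t} \parallel a_{1:t})$.
The reward in cycle $t$ is discounted by $\gamma_t \geq 0$,
and $\Gamma_t := \sum_{i \geq t} \gamma_i$.

\begin{assumption}\label{ass:setting}
\leavevmode
\begin{enumerate}[(a)]
\item The function $t \mapsto \gamma_t$ is lower semicomputable
  and $\Gamma_1 < \infty$.
\item The rewards are lower semicomputable numbers in $[0,1]$.
\item The sets $\A$ and $\E$ are finite and nonempty.
\end{enumerate}
\end{assumption}

This is the setting of \cite{LH15},
where the semicomputability of the rewards is left implicit
and is used in the proof of their Lemma~21.

\subsection{The Universal Agent AIXI}

Fix an environment $\nu$.
The \emph{contribution} of a nonempty history and
the \emph{value bound} of a history are
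\[
c(hae) := \gamma_{|h|+1}\, r(e)\, \nu(hae),
\qquad
b(h) := \Gamma_{|h|+1}\, \nu(h).
\]
From \eqref{eq:semimeasure}, $r(e) \leq 1$, and
$\gamma_t + \Gamma_{t+1} = \Gamma_t$ we obtain
\begin{equation}\label{eq:bound}
\sum_{e \in \E} \big( c(hae) + b(hae) \big) \leq b(h)
\qquad\text{for all $h$ and $a$.}
\end{equation}
Let $S^\pi_n(h)$ be the set of histories that extend $h$ by $n$ cycles
in which the actions are chosen by $\pi$ and the percepts are arbitrary.

\begin{definition}[{Recursive Value Function~\cite[Def.~20]{LH15}}]
\label{def:value}
The \emph{unnormalized value} and the \emph{value} of a policy $\pi$ at $h$ are
\[
u^\pi(h) := \sum_{n=1}^\infty\ \sum_{g \in S^\pi_n(h)} c(g),
\qquad
W^\pi_\nu(h) := \frac{u^\pi(h)}{b(h)},
\]
with $W^\pi_\nu(h) := 0$ if $b(h) = 0$.
The \emph{optimal value} is $W^*_\nu(h) := \sup_\pi W^\pi_\nu(h)$.
\end{definition}

A policy $\pi$ is \emph{optimal} iff $W^\pi_\nu(h) = W^*_\nu(h)$ for all $h$,
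and \emph{$\varepsilon$-optimal} iff
$W^*_\nu(h) - W^\pi_\nu(h) < \varepsilon$ for all $h$.
An optimal policy for $\nu$ is called \emph{recursive AINU}.
Each universal Turing machine gives a universal mixture $\xi$,
which is itself an environment~\cite[Sec.~5.10]{Hut05}.
\emph{Recursive AIXI} is the case $\nu = \xi$.


\section{The Complexity of Recursive AINU and AIXI}
\label{sec:complexity}

\subsection{Value Iteration from Below}

By Assumption~\ref{ass:setting}, the function $c$ is lower semicomputable.
Take computable nonnegative rationals $c_k(g) \nearrow c(g)$.
Let $u_0 := 0$, and for $k \geq 1$ let
\begin{equation}\label{eq:iteration}
q_k(h,a) := \sum_{e \in \E} \big( c_k(hae) + u_{k-1}(hae) \big),
\qquad
u_k(h) := \max_{a \in \A} q_k(h,a).
\end{equation}
These numbers are rational and computable.
By induction on $k$ they are nondecreasing in $k$,
and by \eqref{eq:bound} they lie between $0$ and $b(h)$.
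Hence they have limits $q_\infty(h,a)$ and $u_\infty(h)$ in the same range.
The sum and the maximum in \eqref{eq:iteration} are finite,
so \eqref{eq:iteration} also holds for $k = \infty$,
where $c_\infty := c$ and $\infty - 1 := \infty$.

Fix any total order on $\A$.
For $1 \leq k \leq \infty$, let $\pi_k(h)$ be
the first action that maximizes $q_k(h,\cdot\,)$.
For finite $k$, this action is computable from $k$ and $h$.

\subsection{Schedules}

A \emph{schedule} is a nondecreasing function
$s: \{0,1,2,\ldots\} \to \{1,2,\ldots\} \cup \{\infty\}$.
The policy that \emph{follows} $s$ is $h \mapsto \pi_{s(|h|)}(h)$.

\begin{lemma}[Schedules Keep Their Promises]
\label{lem:schedules}
For every policy $\pi$ and history $h$,
\begin{enumerate}[(i)]
\item $u^\pi(h) \leq u_\infty(h)$, and
\item $u^\pi(h) \geq u_{s(|h|)}(h)$ if $\pi$ follows the schedule $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
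For a function $f$ on histories, define
\[
(Tf)(h) := \sum_{e \in \E} \big( c(hae) + f(hae) \big),
\qquad\text{where } a = \pi(h).
\]
The operator $T$ is monotone, and applying it $n$ times gives
\[
(T^n f)(h) = \sum_{i=1}^n\ \sum_{g \in S^\pi_i(h)} c(g)
  \;+ \sum_{g \in S^\pi_n(h)} f(g).
\]
Suppose $0 \leq f \leq b$.
By \eqref{eq:semimeasure},
the last sum lies between $0$ and $\Gamma_{|h|+n+1}$, which tends to $0$.
Thus $T^n f \to u^\pi$ pointwise.
By monotonicity, $f \geq Tf$ therefore implies $f \geq u^\pi$,
and $f \leq Tf$ implies $f \leq u^\pi$.

For (i), take $f := u_\infty$,
which satisfies $f \geq Tf$ by \eqref{eq:iteration}.
For (ii), take $f(h) := u_{s(|h|)}(h)$.
With $k := s(|h|)$ and $a := \pi(h) = \pi_k(h)$ we have
\[
f(h) = \sum_{e \in \E} \big( c_k(hae) + u_{k-1}(hae) \big) \leq (Tf)(h),
\]
because $c_k \leq c$ and $k - 1 \leq s(|h|+1)$.
\end{proof}

\subsection{Upper Bounds}

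The actions $\pi_k(h)$ need not converge as $k \to \infty$,
since two equally good actions may overtake each other forever.
We therefore stop at an iterate on which
no later one improves by more than a fixed factor.

\begin{theorem}[Complexity of Recursive AINU]
\label{thm:main}
Let $\nu$ be any environment.
\begin{enumerate}[(i)]
\item For every rational $\delta \in (0,1)$
  there is a limit-computable policy $\pi$ with
  $W^\pi_\nu(h) \geq (1-\delta)\, W^*_\nu(h)$ for all $h$.
  This policy is $\varepsilon$-optimal for every $\varepsilon > \delta$.
\item The policy $\pi_\infty$ is optimal and $\Delta^0_3$.
\end{enumerate}
\end{theorem}
\begin{proof}
The policy $\pi_\infty$ follows the constant schedule $\infty$.
By Lemma~\ref{lem:schedules},
$u^{\pi_\infty} = u_\infty \geq u^\pi$ for all $\pi$.
So $\pi_\infty$ is optimal,
and $W^*_\nu(h) = u_\infty(h)/b(h) \leq 1$ whenever $b(h) > 0$.

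(i) For $k \geq 1$ and $n \geq 0$ define
\begin{equation}\label{eq:schedule}
s_k(n) := \min \big\{ j \geq 1 \;\big|\;
  u_j(g) \geq (1-\delta)\, u_k(g) \text{ for all $g$ with $|g| \leq n$} \big\}.
\end{equation}
This is computable, since $j = k$ qualifies
and only finitely many histories $g$ are involved.
It is nondecreasing in $k$ and in $n$,
since raising either makes the condition on $j$ stricter.
For fixed $n$ it is bounded,
since each of these finitely many $g$ satisfies
$u_j(g) \geq (1-\delta)\, u_\infty(g)$ for all large $j$
(trivially so if $u_\infty(g) = 0$).
Hence $s_k(n)$ equals an integer $s(n)$ for all large $k$,
and $s$ is a schedule.

Let $\pi$ follow $s$.
The computable guess $\phi(h,k) := \pi_{s_k(|h|)}(h)$
equals $\pi(h)$ for all large $k$, so $\pi$ is limit computable.
Lemma~\ref{lem:schedules}~(ii) and \eqref{eq:schedule} with $k \to \infty$ give
\[
u^\pi(h) \geq u_{s(|h|)}(h) \geq (1-\delta)\, u_\infty(h).
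\]
Dividing by $b(h)$ yields $W^\pi_\nu(h) \geq (1-\delta)\, W^*_\nu(h)$;
if $b(h) = 0$, then both sides are $0$.
In particular, $W^*_\nu(h) - W^\pi_\nu(h) \leq \delta$.

(ii) Since $q_k \nearrow q_\infty$ and $u_j \nearrow u_\infty$,
an action $a$ satisfies $q_\infty(h,a) = u_\infty(h)$ iff
\[
\forall j \geq 1\ \exists k \geq 1.\quad q_k(h,a) > u_j(h) - 1/j.
\]
This is a $\Pi^0_2$ relation.
We have $\pi_\infty(h) = a$ iff
it holds for $a$ and fails for each earlier action,
so $\pi_\infty$ is $\Delta^0_3$.
\end{proof}

Taking $\nu = \xi$ gives the statement for the universal agent.

\begin{corollary}[Complexity of Recursive AIXI]
\label{cor:aixi}
Whichever universal Turing machine is chosen,
recursive AIXI has an optimal policy in $\Delta^0_3$ and,
for each $\varepsilon > 0$, a limit-computable $\varepsilon$-optimal policy.
\end{corollary}


\section{One-Step vs.\ Long-Run Optimality}
\label{sec:one-step}

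This section is not part of the proof.
It shows why some argument like Lemma~\ref{lem:schedules}~(ii) is needed.
Write $W^*_\nu(ha)$ for the value of taking $a$ at $h$
and acting optimally afterwards.
Applied to $W$, the \emph{grid rule} in the proof of \cite[Thm.~11]{LH15}
replaces each $W^*_\nu(ha)$ by the least point of
$\{0, \varepsilon/2, \varepsilon, \ldots, 1\}$
at distance less than $\varepsilon/2$ from it.
It then takes an action with the highest grid point,
breaking ties by a fixed order.
This controls the loss from a single action,
but not the value of the resulting policy.

\begin{proposition}[One-Step Losses Accumulate]
\label{prop:grid}
There are a computable environment and a geometric discount function
for which the grid rule with $\varepsilon = 1/2$ is not $\varepsilon$-optimal.
\end{proposition}
\begin{proof}
Let $\gamma_t := 0.9^t$.
Action $\alpha$ always gives reward $0$,
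action $\beta$ always gives reward $0.9$,
and $\alpha$ wins ties.
At every history with $\nu(h) > 0$ we have
$W^*_\nu(h\alpha) = 0.81$ and $W^*_\nu(h\beta) = 0.9$.
Both are replaced by $3/4$, so the rule takes $\alpha$ forever.
Its value is $0$, while the optimal value is $0.9$.
\end{proof}

The grid rule can be repaired by
using precision $\varepsilon 2^{-t}$ in cycle $t$
and proving a bound on the sum of the losses.
With a schedule there is no such sum,
and the same $\delta$ serves in every cycle.


\section{Discussion}
\label{sec:discussion}

We asked how long a universal agent has to deliberate.
The answer is $s(n)$ rounds of value iteration after $n$ cycles,
and by Lemma~\ref{lem:schedules} any larger schedule does as well.
These integers are the only incomputable part of the $\varepsilon$-optimal agent.
Everything else is rational arithmetic.
In particular, we never had to compute a conditional probability,
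a normalized value, or an effective horizon.

The variants considered in \cite{LH15} need no further work.
Our constructions depend only on $\delta$ and a program for $c_k$,
so they are uniform in the lifetime $m$
when $\gamma_t = 1$ for $t \leq m$ and $\gamma_t = 0$ afterwards.
The order on $\A$ was arbitrary,
so Theorem~\ref{thm:main}~(ii) covers every fixed tie-breaking order.
For a tolerance that shrinks over time,
replace $\delta$ in \eqref{eq:schedule} by $\delta_{|g|}$,
where $(\delta_n)$ is any computable sequence of rationals in $(0,1)$.
The same proof gives $W^\pi_\nu(h) \geq (1-\delta_{|h|})\, W^*_\nu(h)$.

For a fixed tolerance, even the semicomputability of the rewards can be dropped.
Replace each of the finitely many rewards $r$
by a rational in $[(1-\delta) r, r]$.
Theorem~\ref{thm:main}~(i) for the new rewards then gives
a limit-computable policy that attains
at least $(1-\delta)^2$ times the original optimal value.

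We have not revisited the lower bounds of \cite{LH15}
or its results on the iterative value function.
That value function withdraws rewards from timelines that end.
Under the recursive one, a contribution that has been counted stays counted,
and this monotonicity is what the proof uses.


\end{document}
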